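\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}{Hypothesis}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\qbox}[1]{\quad\hbox{#1}\quad}

\title{A Short Proof of Linear Convergence for the\\ Monotone Accelerated Proximal Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Peypouquet showed that a monotone accelerated proximal gradient method converges at the rate $\mathcal{O}\left(\frac{1}{k^2}(1+\rho)^{-k}\right)$ on strongly convex composite problems, although it does not use the strong convexity parameter $\mu$. We give a short, self-contained proof of their theorem. It is the textbook proof of the $\mathcal{O}\left(\frac{1}{k^2}\right)$ rate, except that two terms which are usually discarded are kept. One contracts the distance part of the energy, and the other contracts the function value part, so no separate upper estimate of the energy is needed. The resulting constant $\rho$ has a simpler expression and is never smaller than theirs. Its best value is $\frac{\mu}{2L}$, in place of $\frac{\mu}{3L+5\mu}$.
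\end{abstract}

\section{Introduction}
This note concerns the composite problem
\begin{equation}\label{Prob}
\min_{x\in H} F(x)=f(x)+g(x)
\end{equation}
on a real Hilbert space $H$. Here $f:H\to\R$ is convex with an $L$-Lipschitz gradient, and $g:H\to\R\cup\{\infty\}$ is proper, convex and lower-semicontinuous. We suppose that $F$ attains its minimum $F^*$ at some point $x^*$.

The standard accelerated method for \eqref{Prob} is FISTA \cite{BT09}, the proximal version of Nesterov's scheme \cite{Nes83}. Its function values may oscillate, which led Beck and Teboulle to a monotone variant, M-FISTA \cite{BT09m}. Wang and Peypouquet \cite{WP} study the more general iteration
\begin{equation}\label{MAPM}\tag{M-APM}
\left\{
\begin{aligned}
z_k&=\prox_{sg}\left(x_k-s\nabla f(x_k)\right),\\
y_{k+1}&=\begin{cases} z_k,&\text{if }F(z_k)\le F(y_k),\\ y_k,&\text{otherwise},\end{cases}\\
x_{k+1}&=y_{k+1}+\frac{t_k-1}{t_{k+1}}(y_{k+1}-y_k)+\frac{t_k}{t_{k+1}}(z_k-y_{k+1})
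+\frac{t_k(\gamma-1)}{t_{k+1}}(z_k-x_k),
\end{aligned}
\right.
\end{equation}
with $s\in(0,1/L]$, $\gamma>0$, $t_0=1$ and $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$. Note that
\begin{equation}\label{E:t}
t_{k+1}(t_{k+1}-1)=t_k^2\qbox{and}t_k\ge\frac{k+2}{2}.
\end{equation}
M-FISTA is the case $\gamma=1$. The correction term involving $\gamma$ also occurs in the work of Helou, Zibetti and Herman \cite{HZH}, who prove $\mathcal{O}\left(\frac1{k^2}\right)$ bounds and review its earlier history.

Although $\mu$ appears nowhere in these algorithms, they converge at a rate $\mathcal{O}\left(\frac1{k^2}(1+\rho)^{-k}\right)$ when $f$ is $\mu$-strongly convex. For FISTA with $s=\frac1{2L}$, Li, Shi and Yuan \cite{LSY} obtained $\rho\sim\frac{\mu}{16L}$, and Bao, Chen and Li \cite{BCL} obtained $\rho\sim\frac{\mu}{4L}$. Fu and Shi \cite{FS} extended the first of these results to M-FISTA. The main theorem of \cite{WP} states that, for $\mu>0$, $s\in(0,1/L]$ and $\gamma\in\left(\frac{1-sL}{4},2-sL\right)$, the iterates of \eqref{MAPM} satisfy
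\begin{equation}\label{E:WP}
F(y_k)-F^*\le\frac{\|x_0-x^*\|^2}{2\gamma s t_k(t_k-1)}(1+\rho_0)^{-k+2},\qquad k\ge2,
\end{equation}
where
\begin{equation}\label{E:rho0}
\rho_0=\min\left\{\frac{\mu s(2-\gamma-sL)}{1-\mu s(2-4\gamma-sL)},\ \frac{\mu\gamma s}{2}\right\}.
\end{equation}

The proof in \cite{WP}, modeled on \cite{BCL}, rests on two energy estimates. The first bounds the decrease of an energy from below by a combination of $\|x_k-z_k\|^2$, $\|x_k-y_k\|^2$ and $\|x_k-x^*\|^2$. The second uses Young's inequality to bound the energy from above by another combination of these quantities. Comparing coefficients yields three ratios, two of which depend on $k$, and the first two iterations are treated apart. More recently, Zhang and Yan \cite{ZY} proved eventual linear rates for a broad family of non-monotone methods with $g=0$, through a quadratic form in two consecutive gradients. Li and Wang \cite{LW} treat composite problems with constant momentum. These two results do not cover \eqref{MAPM}.

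This note makes the following contributions; Table \ref{Tab} compares the constants.
\begin{itemize}
\item We prove \eqref{E:WP} from a single energy estimate, Proposition \ref{Prop}. The distance term of the energy is never split. As a result, the upper estimate of the energy, the three ratios and the initial phase all disappear.
\item The proof gives more than \eqref{E:WP}. For all $\gamma\in(0,2-sL]$ and $k\ge1$, the factor $(1+\rho_0)^{-k+2}$ can be replaced by $(1+\rho)^{-k-1}$, where
\begin{equation}\label{E:rho}
\rho:=\mu s\min\{\gamma,\ 2-\gamma-sL\}.
\end{equation}
\item With $\mu=0$, the same estimate recovers the results of \cite{WP} for convex functions. Combined with an idea from \cite{JR,BFN}, it also shows that the iterates converge weakly.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Constants in the linear rate of \eqref{MAPM}. The third column is obtained from \eqref{E:rho0}, and the fourth from \eqref{E:rho}.}
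\label{Tab}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Step size $s$ & $\gamma$ & Wang and Peypouquet \cite{WP} & Theorem \ref{Thm:SC}\\
\midrule
$1/(2L)$ & $1$ & $\mu/(4L+5\mu)$ & $\mu/(4L)$\\
$1/L$ & $2/3$ & $\mu/(3L+5\mu)$ & $\mu/(3L)$\\
$1/L$ & $1/2$ & $\mu/(4L)$ & $\mu/(2L)$\\
\bottomrule
\end{tabular}
\end{table}

Section \ref{Sec:energy} contains the energy estimate. We apply it to convex functions in Section \ref{Sec:cvx} and to strongly convex ones in Section \ref{Sec:SC}. The proof of \eqref{E:WP} uses only Sections \ref{Sec:energy} and \ref{Sec:SC}. Section \ref{Sec:ext} deals with non-monotone methods, and Section \ref{Sec:concl} closes the note.

\section{Energy estimates}\label{Sec:energy}
We first derive three known facts, so that the proof depends on no outside lemma. We then combine them into a contraction.

\subsection{Preliminaries}
\begin{hypothesis}\label{Hyp}
In problem \eqref{Prob}, $f$ is $\mu$-strongly convex with $0\le\mu\le L$, where $\mu=0$ stands for plain convexity. The sequences $(x_k)$, $(y_k)$ and $(z_k)$ follow \eqref{MAPM} from arbitrary $x_0,y_0\in H$, with $s\in(0,1/L]$ and $\gamma\in(0,2-sL]$. The number $\rho\ge0$ is given by \eqref{E:rho}.
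\end{hypothesis}

Write $G_k=(x_k-z_k)/s$, so that $G_k-\nabla f(x_k)\in\partial g(z_k)$. For any $w\in H$, smoothness, strong convexity and the subgradient inequality give, in turn,
\begin{align*}
f(z_k)&\le f(x_k)+\langle\nabla f(x_k),z_k-x_k\rangle+\tfrac{Ls^2}{2}\|G_k\|^2,\\
f(x_k)&\le f(w)+\langle\nabla f(x_k),x_k-w\rangle-\tfrac{\mu}{2}\|x_k-w\|^2,\\
g(z_k)&\le g(w)+\langle G_k-\nabla f(x_k),z_k-w\rangle.
\end{align*}
Their sum is the usual proximal gradient inequality
\begin{equation}\label{E:prox}
F(z_k)\le F(w)+\langle G_k,x_k-w\rangle-\frac{s(2-sL)}{2}\|G_k\|^2-\frac{\mu}{2}\|x_k-w\|^2.
\end{equation}
Taking $w=x^*$ yields an inequality of Polyak--\L ojasiewicz type:
\begin{equation}\label{E:PL}
2\mu\left(F(z_k)-F^*\right)\le2\langle G_k,\mu(x_k-x^*)\rangle-\|\mu(x_k-x^*)\|^2\le\|G_k\|^2.
\end{equation}
Finally, let $\xi_k=t_kx_k-(t_k-1)y_k$. Then $\xi_0=x_0$, and the last line of \eqref{MAPM}, multiplied by $t_{k+1}$, reads
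\begin{equation}\label{E:xi}
\xi_{k+1}=t_kz_k-(t_k-1)y_k+t_k(\gamma-1)(z_k-x_k)=\xi_k-\gamma st_kG_k.
\end{equation}

\subsection{Energy contraction}
For $k\ge0$, define
\begin{equation}\label{E:E}
E_k=E_k(x^*):=\gamma st_k(t_k-1)\left(F(y_k)-F^*\right)+\frac{\|\xi_k-x^*\|^2}{2(1+\rho)}.
\end{equation}
Terms carrying the factor $t_0-1$ are read as zero, even if $F(y_0)=\infty$. For $k\ge1$, we have $F(y_k)\le F(z_{k-1})<\infty$.

\begin{proposition}\label{Prop}
Under Hypothesis \ref{Hyp}, $(1+\rho)E_{k+1}\le E_k$ for all $k\ge0$.
\end{proposition}

\begin{proof}
Set $w=\big(1-\frac1{t_k}\big)y_k+\frac1{t_k}x^*$ and $u=x_k-w$. The definition of $\xi_k$ and \eqref{E:xi} give
\begin{equation}\label{E:u}
t_ku=\xi_k-x^*\qbox{and}t_k(u-\gamma sG_k)=\xi_{k+1}-x^*.
\end{equation}
By \eqref{E:rho} and \eqref{E:PL}, we have $\rho\left(F(z_k)-F^*\right)\le\frac{s(2-\gamma-sL)}{2}\|G_k\|^2$. Adding this to \eqref{E:prox}, we get
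\begin{align*}
(1+\rho)\left(F(z_k)-F^*\right)
&\le F(w)-F^*+\langle G_k,u\rangle-\frac{\gamma s}{2}\|G_k\|^2-\frac{\mu}{2}\|u\|^2\\
&=F(w)-F^*+\frac{(1-\mu\gamma s)\|u\|^2-\|u-\gamma sG_k\|^2}{2\gamma s}.
\end{align*}
Now $F(y_{k+1})\le F(z_k)$, and $F(w)-F^*\le\big(1-\frac1{t_k}\big)\left(F(y_k)-F^*\right)$ by convexity. Multiplying by $\gamma st_k^2$ and using \eqref{E:u}, we find
\begin{multline*}
(1+\rho)\gamma st_k^2\left(F(y_{k+1})-F^*\right)+\frac12\|\xi_{k+1}-x^*\|^2\\
\le\gamma st_k(t_k-1)\left(F(y_k)-F^*\right)+\frac{1-\mu\gamma s}{2}\|\xi_k-x^*\|^2.
\end{multline*}
The left-hand side equals $(1+\rho)E_{k+1}$, by \eqref{E:t}. The right-hand side is at most $E_k$, because $1-\mu\gamma s\le1-\rho\le\frac1{1+\rho}$.
\end{proof}

\begin{remark}
The ingredients are not new. Relations \eqref{E:prox}--\eqref{E:xi} are used in \cite{WP} and, for FISTA, in \cite{BCL}. Their energy is \eqref{E:E} without the weight $\frac{1}{1+\rho}$. Testing \eqref{E:prox} at the convex combination $w$ is a classical way to prove the $\mathcal{O}\left(\frac1{k^2}\right)$ rate; see \cite{Tse,CD} and \cite[Chapter 10]{Beck}. Contracting the two parts of an energy separately has precedents in \cite[Lemma 3.10]{LW} and \cite[Lemma 3 and Theorem 1]{ZY}. In the latter, two distance terms are merged into a multiple of $\|\xi_k-x^*\|^2$ by a weighted Cauchy--Schwarz inequality.
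\end{remark}

\begin{remark}
Two choices account for the saving over \cite{BCL,WP}. First, at the point $w$, the strong convexity term of \eqref{E:prox} is already a multiple of $\|\xi_k-x^*\|^2$. Second, the weight $\frac1{1+\rho}$ in \eqref{E:E} lets us use this gain at index $k$, and the gain from \eqref{E:PL} at index $k+1$. Thus we never have to estimate $\|\xi_{k+1}-x^*\|^2$ by the dissipated terms.
\end{remark}

\section{Convergence analysis I: convex functions}\label{Sec:cvx}
\begin{theorem}\label{Thm:cvx}
Under Hypothesis \ref{Hyp} with $\mu=0$,
$$F(y_k)-F^*\le\frac{\|x_0-x^*\|^2}{2\gamma st_k(t_k-1)},\qquad k\ge1.$$
Moreover, $(x_k)$, $(y_k)$ and $(z_k)$ converge weakly to one and the same minimizer of $F$.
\end{theorem}

\begin{proof}
Here $\rho=0$, and Proposition \ref{Prop} gives $E_k\le E_0=\frac12\|x_0-x^*\|^2$. This proves the inequality. It also shows that $\xi_k$ is bounded, and hence so is $\eta_k:=\xi_k+(\xi_{k+1}-\xi_k)/\gamma$. By the definition of $\xi_k$ and \eqref{E:xi},
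$$x_k=y_k+\frac{\xi_k-y_k}{t_k}\qbox{and}z_k=y_k+\frac{\eta_k-y_k}{t_k}.$$
Thus $y_{k+1}\in\{y_k,z_k\}$ lies on the segment $[y_k,\eta_k]$, and $\|y_k\|\le\max\{\|y_0\|,\sup_j\|\eta_j\|\}$ by induction. It follows that $x_k-y_k\to0$ and $z_k-y_k\to0$. The three sequences are therefore bounded and have the same weak cluster points. These are minimizers, since $F(y_k)\to F^*$ and $F$ is weakly lower-semicontinuous.

It remains to show that any two cluster points $p$ and $p'$ coincide. Both $E_k(p)$ and $E_k(p')$ are nonincreasing and nonnegative, so they converge. Subtracting them, we see that $\langle\xi_k,p-p'\rangle$ has a limit $\ell$. Put
$$a_k=\langle y_k,p-p'\rangle-\ell,\qquad b_k=\langle\eta_k,p-p'\rangle-\ell,\qquad\varepsilon_k=\sup_{j\ge k}|b_j|.$$
Then $\varepsilon_k$ decreases to $0$, and $a_{k+1}$ lies between $a_k$ and $b_k$. Hence the nonnegative sequences $\max\{a_k,\varepsilon_k\}$ and $\max\{-a_k,\varepsilon_k\}$ are nonincreasing. So the positive and negative parts of $a_k$ converge, and $a_k$ has a limit. Passing to subsequences gives $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$.
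\end{proof}

\begin{remark}
The rate and the boundedness of the iterates are proved in \cite{WP}, as is the minimality of the cluster points of all three sequences when $\gamma<2-sL$. Weak convergence is left open there. The idea of subtracting the energies of two cluster points is taken from Jang and Ryu \cite{JR} and Bo\c{t}, Fadili and Nguyen \cite{BFN}, who treat the non-monotone method with $\gamma=1$.
\end{remark}

\section{Convergence analysis II: strongly convex functions}\label{Sec:SC}
\begin{theorem}\label{Thm:SC}
Under Hypothesis \ref{Hyp}, with $\rho=\mu s\min\{\gamma,\,2-\gamma-sL\}$,
$$F(y_k)-F^*\le\frac{\|x_0-x^*\|^2}{2\gamma st_k(t_k-1)}(1+\rho)^{-k-1},\qquad k\ge1.$$
\end{theorem}

\begin{proof}
By \eqref{E:E} and Proposition \ref{Prop},
\[
\gamma st_k(t_k-1)\left(F(y_k)-F^*\right)\le E_k\le(1+\rho)^{-k}E_0=\tfrac12(1+\rho)^{-k-1}\|x_0-x^*\|^2.\qedhere
\]
\end{proof}

This contains the main theorem of \cite{WP} on its whole range of parameters.

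\begin{corollary}\label{Cor:WP}
Under Hypothesis \ref{Hyp} with $\mu>0$ and $\gamma<2-sL$, we have $0<\rho_0\le\rho$. In particular, \eqref{E:WP} holds.
\end{corollary}

\begin{proof}
Since $\mu s(2-sL)\le sL(2-sL)\le1$, the first denominator in \eqref{E:rho0} is positive, and so is $\rho_0$. If $\gamma\le2-\gamma-sL$, then $\rho_0\le\mu\gamma s=\rho$. Otherwise $2-4\gamma-sL<0$, so that denominator exceeds $1$, and $\rho_0\le\mu s(2-\gamma-sL)=\rho$. In both cases $(1+\rho)^{-k-1}\le(1+\rho_0)^{-k+2}$.
\end{proof}

The constant \eqref{E:rho} is easy to optimize. We have $\rho\le\frac{\mu s(2-sL)}{2}\le\frac{\mu}{2L}$, with equality for $s=\frac1L$ and $\gamma=\frac12$. For these values, Theorem \ref{Thm:SC} and \eqref{E:t} give the following bound.

\begin{corollary}\label{Cor:best}
Under Hypothesis \ref{Hyp} with $s=\frac1L$ and $\gamma=\frac12$,
$$F(y_k)-F^*\le\frac{4L\|x_0-x^*\|^2}{(k+1)^2}\left(1+\frac{\mu}{2L}\right)^{-k-1},\qquad k\ge1.$$
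\end{corollary}

\begin{remark}
We do not claim that $\frac{\mu}{2L}$ is the exact worst-case constant. Also, $\rho=0$ at the endpoint $\gamma=2-sL$, which is excluded from \eqref{E:WP} too. For Nesterov's method with $g=0$, $\gamma=1$ and $s=\frac1L$, linear rates are obtained by other arguments in \cite{BCL,ZY}.
\end{remark}

\section{Extensions to non-monotone methods}\label{Sec:ext}
In Sections \ref{Sec:energy} and \ref{Sec:SC}, the second line of \eqref{MAPM} enters only through the inequality $F(y_{k+1})\le F(z_k)$. The results of those sections thus hold for every choice of $y_{k+1}$ with this property. The choice $y_{k+1}=z_k$ gives the non-monotone method of \cite{WP},
\begin{equation}\label{GAPM}\tag{G-APM}
\left\{
\begin{aligned}
y_{k+1}&=\prox_{sg}\left(x_k-s\nabla f(x_k)\right),\\
x_{k+1}&=y_{k+1}+\frac{t_k-1}{t_{k+1}}(y_{k+1}-y_k)+\frac{t_k(\gamma-1)}{t_{k+1}}(y_{k+1}-x_k),
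\end{aligned}
\right.
\end{equation}
which is FISTA when $\gamma=1$. We have therefore also proved:

\begin{theorem}
Theorem \ref{Thm:SC} and Corollaries \ref{Cor:WP} and \ref{Cor:best} remain valid with \eqref{GAPM} in place of \eqref{MAPM}.
\end{theorem}

\section{Conclusions}\label{Sec:concl}
The linear rate of \eqref{MAPM} follows from the classical proof of its sublinear rate, once two terms are retained. The strong convexity term contracts the distance part of the energy, with constant $\mu s\gamma$. The unused part of the squared gradient mapping contracts the function value part, with constant $\mu s(2-\gamma-sL)$. The smaller of the two governs the rate, and balancing them at $s=\frac1L$ gives $\rho=\frac{\mu}{2L}$.

\end{document}
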